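\documentclass[technote,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{problem}{\bf Problem}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{Remark}

\title{An Explicit Gaussian Reference Governor with Nearly Time-Optimal Set-Point Changes for Single-Input Linear Systems Subject to Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper bounds the loss of speed caused by giving up online optimization. Suppose that some input moves a single-input linear system between two admissible equilibria in time $T$ without leaving a closed convex set. It is proved that the motion whose flat output is an error function of width $CT$ does not leave the set either. The constant $C$ is independent of the plant, of its order and of the constraints. For stable plants with two-sided polyhedral constraints, a truncation of this motion and an explicit formula for its width yield a closed-form reference governor. It completes every rest-to-rest move within a factor $O(\log n+\sqrt{\log(1/\epsilon)})$ of the minimum time, where $n$ is the order and $\epsilon$ is the relative margin of the set-points. This order is optimal among fixed profiles that remain admissible when slowed down. With several inputs, the comparison is with references on a straight line. For a class of flat nonlinear systems, it is with all paths. The constants obtained are explicit but large.
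\end{abstract}

\section{Introduction}
A constrained plant is expected to reach a new set-point quickly and without exceeding its limits on the way. The shortest possible transfer is the solution of an optimal control problem. A designer who cannot afford to solve that problem online needs to know how much time a simpler scheme may lose.

Reference governors are the usual simpler scheme. They keep a stabilizing controller in place and reshape its command; see the survey \cite{survey}. The classical versions solve a small optimization problem at every sample \cite{GKT,GK}. The Explicit Reference Governor (E-RG) of Garone and Nicotra \cite{GN} removes this step. It moves the reference along a straight line, at a speed obtained from a Lyapunov function by a formula. Later work has improved the choice of the Lyapunov function \cite{GNN} and generalized the speed and direction laws \cite{NG,NGN}.

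The guarantees in these works concern safety and convergence, while speed is assessed on examples. In fact the E-RG can be slower than the optimum by an unbounded factor, even for the double integrator studied in \cite{GN} (see Section~\ref{sec:ex}).

A second line of work selects a smooth profile for a flat output \cite{FLMR}, or for another output, inverts the plant, and stretches time until the constraints hold \cite{PV}. Gaussian profiles have been used in this way for flexible arms \cite{BP} and for quantum gates \cite{DRAG}. The minimum time under input and output bounds is attained by generalized bang-bang inputs, which are computed by linear programming \cite{CP}. Analytical solutions exist for special plants, such as short integrator chains \cite{BK} and structures with one flexible mode \cite{Kep}. No published bound appears to compare a fixed profile with the optimum for general linear plants and convex constraints.

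This paper gives such a bound and turns it into a governor. For linear plants with a scalar reference, and for moves between equilibria, the results are the following.
\begin{itemize}
\item The error-function profile satisfies every closed convex constraint once its width exceeds an absolute constant times the minimum time (Theorem~\ref{th:univ}). This motion has infinite tails, and the equilibria may lie on the boundary of the constraint set.
\item For two-sided polyhedral constraints and set-points with relative margin $\epsilon$, a closed-form governor arrives exactly at rest within $O(\log n+\sqrt{\log(1/\epsilon)})$ times the minimum time (Theorem~\ref{th:gov}). The poles, the zeros and the number of constraints do not enter this factor.
\item Both terms of the factor are unavoidable for a fixed profile that must remain admissible when slowed down (Theorem~\ref{th:sharp}).
\end{itemize}
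For vector references, the first two results hold in comparison with all references on the line through the two set-points. Section~\ref{sec:flat} removes this restriction for a class of flat nonlinear systems.

The main tool is a bound on the polynomial factors of a Laplace transform that does not depend on their degree. It is in the spirit of the factor inequalities of Mahler \cite{Mahler} and Boyd \cite{Boyd}. The term $\log n$ is a quantitative form of the Denjoy--Carleman phenomenon \cite[Sec.~1.3]{Hor}.

\section{System Description and Problem Statement}
Consider the closed-loop system
\begin{equation}\label{sys}
\dot x=Ax+Bg,\qquad x\in\R^n,\quad g\in\R^m,
\end{equation}
where $A$ is Hurwitz and $B$ has full column rank. Its equilibria are $x_g=-A^{-1}Bg$. The constraints are
\begin{equation}\label{con}
h_i(x,g)=c_{xi}^Tx+c_{gi}^Tg+d_i\ge0,\qquad i=1,\dots,n_c.
\end{equation}
Unless otherwise stated they are \emph{two-sided}: the list contains $1-h_i$ together with $h_i$. If each $h_i$ is bounded on the constraint set, this can be arranged by rescaling and by adding redundant constraints. Let $\mu_i(g)=h_i(x_g,g)$ and fix $0<\epsilon\le1/2$. A set-point $v$ is \emph{$\epsilon$-admissible} if $\mu_i(v)\ge\epsilon$ for all $i$.

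Given set-points $v$ and $v^+$, let $\delta=v^+-v$. The \emph{minimum time} $T^*(v,v^+)$ is the infimum of the times $T$ for which some reference
\begin{equation}\label{line}
g(t)=v+u(t)\delta,\qquad u\in L^1([0,T];\R),
\end{equation}
steers $x_v$ to $x_{v^+}$ and satisfies the constraints almost everywhere. The function $u$ need not be monotone, continuous or bounded. If $m=1$ and $\delta\neq0$, every input has the form (\ref{line}), so no controller for (\ref{sys}) is faster than $T^*$.

\begin{problem}
Given a desired reference $r(t)$ that is revealed online, compute $g(t)$ by explicit formulas so that
\begin{itemize}
\item the constraints (\ref{con}) hold at all times, whatever $r(t)$ is;
\item a change of set-point requested at rest is completed within a multiple of $T^*$ that depends only on $n$ and $\epsilon$.
\end{itemize}
\end{problem}

Throughout, $D=d/dt$ and $[\alpha]_\pm=\max(\pm\alpha,0)$. A standard normal variable is denoted by $\xi$, its density by $\varphi$ and its distribution function by $\Phi$.

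\section{A Gaussian Explicit Reference Governor}
The governor performs a sequence of moves between set-points. All the moves have the same shape, and only their time scale is adapted to the constraints.

\subsection{Description of a move}
Let $\delta\ne0$. Let $p$ be the polynomial of least degree with $p(A)B\delta=0$, normalized by $p(0)=1$, and write $p(s)=\sum_jp_js^j$. Then
\[
N(s)=p(s)(sI-A)^{-1}B\delta=\sum_{k<\deg p}N_ks^k,\qquad N_k=\sum_{j>k}p_jA^{j-1-k}B\delta ,
\]
is a polynomial vector with $N_0=x_{v^+}-x_v$. For any sufficiently smooth scalar function $y$, the pair
\begin{equation}\label{flat}
x=x_v+N(D)y,\qquad g=v+\delta\,p(D)y
\end{equation}
solves (\ref{sys}). This is the standard flat parametrization \cite{FLMR}. Along it,
\begin{equation}\label{qi}
h_i=\mu_i(v)+q_i(D)y,\qquad q_i(s)=c_{xi}^TN(s)+c_{gi}^T\delta\,p(s).
\end{equation}

A constraint is thus described by a \emph{triple} $(a,b,q)$. Here $a,b\ge0$ are its values at the two equilibria, and $q$ is a real polynomial with $q(0)=b-a$. A \emph{transition of duration $T$} is an absolutely continuous function that equals $0$ to the left of an interval of length $T$ and $1$ to the right of it. A triple is \emph{$T$-feasible} if $a+q(D)y\ge0$ almost everywhere for some such transition whose distributional derivatives up to order $\deg q$ are locally integrable.

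\begin{proposition}\label{pr:flat}
If a reference (\ref{line}) steers $x_v$ to $x_{v^+}$ in time $T$, then the motion has the form (\ref{flat}) for a transition $y$ of duration $T$. If the motion and the two equilibria satisfy the constraints, the triple of each constraint is $T$-feasible.
\end{proposition}
{\it Proof:} Solve $p(D)y=u$ with zero initial conditions. By uniqueness, the state is given by (\ref{flat}). The vectors $A^kB\delta$, $k<\deg p$, are independent because $p$ is minimal, and hence so are the $N_k$. The equality $x(T)-x_v=N_0$ therefore forces $y(T)=1$ and $y^{(k)}(T)=0$ for $0<k<\deg p$. Extend $y$ by constants. $\hfill\Box$

\subsection{The time scale of a constraint}
Consider a triple with $a,b>0$, and put
\[
S=a+b,\qquad R(s)=\frac{q(s)-q(0)}{s},\qquad R_k=R^{(k)}(0)=\frac{q^{(k+1)}(0)}{k+1}.
\]
The constraint splits into a static and a dynamic part,
\begin{equation}\label{split}
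a+q(D)y=a(1-y)+by+R(D)\dot y .
\end{equation}
In the next formulas, a quotient with zero denominator is $+\infty$. The first time scale is
\begin{equation}\label{tau}
\tau_0=\max\left\{\frac{[R_0]_-}{S},\ \max_{k\ge1}\min\left[\left(\frac{|R_k|}{S}\right)^{\frac1{k+1}},\left(\frac{|R_k|}{[R_0]_+}\right)^{\frac1k}\right]\right\}.
\end{equation}
For any positive $\tau\ge\tau_0$, set $W=S+[R_0]_+/\tau$. Then
\begin{equation}\label{coef}
R_0\ge-\tau S,\qquad |R_k|\le\tau^{k+1}W\quad(k\ge0).
\end{equation}
The second time scale protects a set-point that is close to the boundary. Given an integer $L\ge1$, let
\[
\mathcal G=\left\{\frac{j}{4L\tau}:\ j\in\mathbb Z,\ L\le|j|\le L^2\right\},\qquad
\gamma(\lambda)=\max_{k\ge1}\left|\frac{q^{(k)}(\lambda)}{q(\lambda)}\right|^{1/k}.
\]
With $e_\lambda=a$ for $\lambda>0$ and $e_\lambda=b$ for $\lambda<0$, define
\begin{equation}\label{theta}
\theta=\max\left\{\tau,\ \max_{\lambda\in\mathcal G}\min\left[\gamma(\lambda),\frac{\sqrt{\log(W/e_\lambda)}}{|\lambda|}\right]\right\}.
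\end{equation}

Two symmetries will be used. A change of time unit rescales $\tau_0$, $\tau$ and $\theta$ as times and leaves $W$ unchanged. The reversal $y(t)\mapsto1-y(-t)$ replaces $(a,b,q(s))$ by $(b,a,-q(-s))$ and $R(s)$ by $R(-s)$. It preserves $T$-feasibility, $\tau_0$, $W$ and $\theta$.

\subsection{The governor}
Let
\[
L=\left\lceil\sqrt{\log(2/\epsilon)}\right\rceil,\qquad \Lambda=\operatorname{arccosh}(3n)\le\log(6n).
\]
Let $\chi$ be the distribution function with density $c_n[1-\cosh t/(3n)]_+^{\,n}$, where $c_n$ normalizes the integral. The density is supported on $[-\Lambda,\Lambda]$. The profile is
\begin{equation}\label{Psi}
\Psi(t)=\chi(t+2L+\Lambda)\,\Phi(t)\quad(t\le0),\qquad \Psi(t)=1-\Psi(-t)\quad(t\ge0).
\end{equation}
It is a $C^n$ transition of duration $4(L+\Lambda)$, takes values in $[0,1]$, and coincides with $\Phi$ on $[-2L,2L]$.

Fix an arbitrarily small $\sigma_0>0$ and a matrix $P>0$ with $A^TP+PA\le0$. Start from $t_0=0$ and $v_0=g(0)$. At time $t_j$ the governor computes the following quantities.
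\begin{enumerate}
\item The margins reserved for the free response,
\[
\eta_{ij}=\sqrt{V_j\,c_{xi}^TP^{-1}c_{xi}},\qquad V_j=(x(t_j)-x_{v_j})^TP(x(t_j)-x_{v_j}).
\]
The inequality $\mu_i(v_j)\ge\eta_{ij}$ is the level-set condition $V\le\Gamma_i$ of \cite{GN}.
\item The next set-point $v_{j+1}=v_j+\ell_j(r(t_j)-v_j)$, where, as in \cite{GKT},
\[
\ell_j=\min\left\{1,\ \min_{i:\,\mu_i(r(t_j))<\mu_i(v_j)}\frac{\mu_i(v_j)-\eta_{ij}-\epsilon}{\mu_i(v_j)-\mu_i(r(t_j))}\right\}.
\]
\item The triples $(\mu_i(v_j)-\eta_{ij},\,\mu_i(v_{j+1})-\eta_{ij},\,q_i)$ for $\delta=v_{j+1}-v_j$.
\item The largest value $\tau$ of (\ref{tau}) over the triples and, with this common $\tau$, the largest value $\Theta$ of (\ref{theta}). If $\delta=0$ or $\tau=0$, then $\Theta=0$.
\end{enumerate}
It then sets $\sigma=12\Theta+\sigma_0$ and $t_{j+1}=t_j+4(L+\Lambda)\sigma$, and applies
\begin{equation}\label{law}
g(t)=v_j+\delta\sum_k\frac{p_k}{\sigma^k}\,\Psi^{(k)}\!\left(\frac{t-(t_j+t_{j+1})/2}{\sigma}\right),\qquad t_j\le t\le t_{j+1}.
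\end{equation}

From now on, $C=12\cdot1254=15048$.

\begin{theorem}\label{th:gov}
Let (\ref{sys}) be subject to the two-sided constraints (\ref{con}), and assume that $\mu_i(v_0)-\eta_{i0}\ge\epsilon$ for all $i$. Under (\ref{law}):
\begin{itemize}
\item[a)] $g(t)$ is defined and continuous for all $t\ge0$;
\item[b)] the constraints hold at all times, for every signal $r(t)$;
\item[c)] if $r(t)=\bar r$ for $t\ge t_J$, then $g(t)$ converges to the $\epsilon$-admissible point of the segment $[v_J,\bar r]$ that is closest to $\bar r$;
\item[d)] if $x(0)=x_{v_0}$ and $r(t)\equiv\bar r$ is $\epsilon$-admissible, then $x=x_{\bar r}$ and $g=\bar r$ from time $t_1$ onward, and
\begin{equation}\label{ratio}
t_1\le4\left(1+\log(6n)+\sqrt{\log(2/\epsilon)}\right)\bigl(C\,T^*(v_0,\bar r)+\sigma_0\bigr).
\end{equation}
\end{itemize}
\end{theorem}
{\it Proof:} The proof uses two facts about a single triple, Propositions~\ref{pr:low} and~\ref{pr:trunc}, which are established in the next two sections.

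a) On $[t_j,t_{j+1}]$ the state is the motion (\ref{flat}) plus a solution of $\dot e=Ae$ with $e(t_j)=x(t_j)-x_{v_j}$. Also $e(t_{j+1})=x(t_{j+1})-x_{v_{j+1}}$, so $V_{j+1}\le V_j$. By induction, $0\le\ell_j\le1$ and every triple has $a,b\in[\epsilon,1]$. Continuity follows from $\Psi\in C^n$, $\deg p\le n$ and $p(0)=1$. Since $\sigma\ge\sigma_0$, the times $t_j$ tend to infinity.

b) During a move $|c_{xi}^Te|\le\eta_{ij}$, so $h_i\ge a+q(D)y$ for the corresponding triple. Opposite constraints have opposite polynomials $R$, and their values $S,S'$ satisfy $S+S'\le2$. If $\tau=0$, all the polynomials $R$ therefore vanish and (\ref{split}) is nonnegative. If $\tau>0$, applying (\ref{coef}) to the opposite constraint gives $[R_0]_+\le\tau S'$, so $W\le2$. Proposition~\ref{pr:trunc} then gives $a+q(D)y\ge0$.

c) Let $v^*$ be the stated point. The $v_j$ move monotonically along $[v_J,v^*]$. For $0<\vartheta<1$, the point $\vartheta v_J+(1-\vartheta)v^*$ has margins $\mu_i\ge\epsilon+\vartheta\eta_{iJ}$. Since $V_j\to0$, eventually $\eta_{ij}\le\vartheta\eta_{iJ}$ for all $i$, and the next set-point reaches or passes this point. Thus $v_j\to v^*$ and $\delta\to0$. The polynomial $p$ is the same for all these moves and $\sigma\ge\sigma_0$, so $g(t)\to v^*$.

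d) Here $V_0=0$ and $v_1=\bar r$. If an admissible transfer takes time $T$, all triples are $T$-feasible by Proposition~\ref{pr:flat}. Proposition~\ref{pr:low} gives $\tau\le26T$ and then $\Theta\le1254T$. Take the infimum over $T$. $\hfill\Box$

\begin{remark}
The governor keeps the straight line of \cite{GN}. It does not require that the reference can be frozen safely at every instant, and Section~\ref{sec:ex} shows that this requirement is incompatible with (\ref{ratio}). In exchange, the governor relies on the model during a move and reads $x$ and $r$ only at the times $t_j$.
\end{remark}

\section{Lower Bounds on the Minimum Time}
This section shows that no admissible transfer is much shorter than $\theta$. For $\rho>0$, define the geometric mean
\[
\M_\rho(F)=\exp\left(\frac1\pi\int_\R\log|F(i\omega)|\,\frac{\rho\,d\omega}{\rho^2+\omega^2}\right).
\]
It is multiplicative, and it is monotone in $|F|$. Two standard consequences of the Poisson formula will be needed. If $F$ is bounded and analytic on the closed right half-plane, then $\M_\rho(F)\ge|F(\rho)|$. For every complex $z$,
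\begin{equation}\label{lin}
\M_\rho(s-z)^2=\rho^2+2\rho|\mathrm{Re}\,z|+|z|^2.
\end{equation}

\begin{lemma}\label{lem}
Let $Y(s)=\int_{-1/2}^{1/2}f(t)e^{-st}dt$ with $f\in L^1$ and $Y(0)=1$. Let $q$ be a real polynomial of any degree. Then:
\begin{itemize}
\item[a)] $\M_\rho(Y)\ge e^{-\rho/2}$;
\item[b)] $\sum_k|q^{(k)}(0)|\rho^k/k!\le e^{\rho/2}\M_\rho(qY)$;
\item[c)] if $|q(i\omega)Y(i\omega)|\le\alpha+\beta|\omega|$ for all real $\omega$, with $\alpha,\beta\ge0$, then $|q^{(k)}(0)|\le2\alpha+6\beta$ for all $k\ge0$.
\end{itemize}
\end{lemma}
{\it Proof:}
a) Divide the interval into $d$ equal parts, and let $f_0,\dots,f_{d-1}$ be the integrals of $f$ over them. The polynomial $\Pi_d(w)=\sum_jf_jw^j$ has $\Pi_d(1)=1$. It is therefore a product of fewer than $d$ factors $(w-z)/(1-z)$.

Let $u=e^{-\rho/d}$. The functions $e^{-s/d}-z$ and $1-\bar ze^{-s/d}$ have the same modulus on the imaginary axis. Since $(u-z)+(1-uz)=(1+u)(1-z)$,
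\[
\M_\rho(e^{-s/d}-z)\ge\max(|u-z|,|1-uz|)\ge\tfrac{1+u}{2}|1-z|\ge\sqrt u\,|1-z|.
\]
Hence $\M_\rho(\Pi_d(e^{-s/d}))\ge e^{-\rho/2}$. As $d\to\infty$, the functions $|\Pi_d(e^{-i\omega/d})|$ converge pointwise to $|Y(i\omega)|$ and stay below $\|f\|_1$. The reverse Fatou lemma proves a).

b) Write $\|q\|$ for the left-hand side. This norm is submultiplicative. By (\ref{lin}), it equals $\M_\rho$ on real linear factors and on factors $(s-z)(s-\bar z)$. Thus $\|q\|\le\M_\rho(q)=\M_\rho(qY)/\M_\rho(Y)$, and a) applies.

c) The case $k=0$ is immediate. Since $\alpha+\beta|\omega|\le\sqrt2|\alpha+i\beta\omega|$, one has $\M_\rho(qY)\le\sqrt2(\alpha+\beta\rho)$. For $k\ge1$, take $\rho=2k$ in b) and use $k!\le e\sqrt k\,(k/e)^k$. This gives
\[
|q^{(k)}(0)|\le\sqrt2\,e\,\sqrt k\,2^{-k}(\alpha+2k\beta)\le2\alpha+6\beta,
\]
because $\sqrt k\,2^{-k}\le1/2$ and $k^{3/2}2^{1-k}\le\sqrt2$ for integers $k\ge1$. $\hfill\Box$

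\begin{proposition}\label{pr:low}
Let a triple with $a,b>0$ be $T$-feasible. Then $\tau_0\le26T$. Moreover, $\theta\le1254T$ for every positive $\tau\in[\tau_0,26T]$ and every $L$.
\end{proposition}
{\it Proof:} Assume that $T=1$ and that the transition occupies $[-1/2,1/2]$. Let $h=a+q(D)y\ge0$, let $Y$ be the Laplace transform of $\dot y$, and put
\[
H(s)=\int_{-1/2}^{1/2}h(t)e^{-st}dt,\qquad M=H(0).
\]
The distribution $\dot h=q(D)\dot y$ has compact support. Its transform is
\begin{equation}\label{F}
F(s)=q(s)Y(s)=be^{-s/2}-ae^{s/2}+sH(s).
\end{equation}
Since $|F(i\omega)|\le S+M|\omega|$, Lemma~\ref{lem}c gives
\begin{equation}\label{first}
|q^{(k)}(0)|\le2S+6M .
\end{equation}

\emph{Bound on $\tau_0$.} It suffices to prove
\begin{equation}\label{goal}
R_0\ge-26S,\qquad |R_k|\le39S+6[R_0]_+\quad(k\ge1).
\end{equation}
Indeed, the last bound is at most $\max(78S,12[R_0]_+)$, so each minimum in (\ref{tau}) is then at most $12$. If $M\le4S$, (\ref{goal}) follows from (\ref{first}).

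Suppose that $M>4S$. As $H(\pm1)\ge Me^{-1/2}$, one has $F(-1)<0<F(1)$. Let $z\in(-1,1)$ be a zero of $F$. The function
\[
J(t)=ae^{z/2}-z\int_{-1/2}^te^{-zu}h(u)\,du
\]
is monotone on $[-1/2,1/2]$, with end values $ae^{z/2}$ and $be^{-z/2}$. Hence $0\le J\le Se^{1/2}$, and $I=\int_{-1/2}^{1/2}e^{zt}J\,dt$ satisfies $0\le I\le(e-1)S\le M/2$. Integration by parts shows that
\[
G(s):=\frac{F(s)}{s-z}=\int_{-1/2}^{1/2}\bigl(h(t)-e^{zt}J(t)\bigr)e^{-st}dt .
\]
With $K=G(0)=M-I>0$, it follows that
\[
|G(i\omega)|\le M+I\le3K,\qquad |z|K=|F(0)|\le S.
\]
There are two cases.
\begin{itemize}
\item If $q(z)\ne0$, then $Y(z)=0$ and $z\ne0$. The function $\tilde Y=-zY/(s-z)$ is the transform of $-z\int_{-1/2}^te^{z(t-u)}\dot y(u)du$, which vanishes for $t\ge1/2$. Also $\tilde Y(0)=1$ and $q\tilde Y=-zG$. Lemma~\ref{lem}c gives $|q^{(k)}(0)|\le6S$, and (\ref{goal}) follows.
\item If $q(z)=0$, write $q=(s-z)\tilde q$. Then $\tilde qY=G$, so $\tilde q(0)=K$ and $|\tilde q^{(k)}(0)|\le6K$. From
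\[
R_k=\tilde q^{(k)}(0)-\frac{z\,\tilde q^{(k+1)}(0)}{k+1}
\]
one obtains $|R_0-K|\le6S$ and, for $k\ge1$, $|R_k|\le6K+3S\le6R_0+39S$. Again (\ref{goal}) follows.
\end{itemize}

\emph{Bound on $\theta$.} By reversal, it is enough to consider $\lambda\ge1/(4\tau)\ge1/104$. Put $U=be^{-\lambda/2}+\lambda H(\lambda)$.

If $U\ge2ae^{\lambda/2}$, then (\ref{F}) gives
\[
F(\lambda)\ge U/2>0,\qquad |F(\lambda+i\omega)|\le3U/2+|\omega|U/\lambda .
\]
Apply Lemma~\ref{lem}c to $q(\lambda+s)$ and $Y(\lambda+s)/Y(\lambda)$. It gives $|q^{(k)}(\lambda)/q(\lambda)|\le6+12/\lambda\le1254$, so $\gamma(\lambda)\le1254$.

If $U<2ae^{\lambda/2}$, then $b+\lambda M<2ae^\lambda$, because $H(\lambda)\ge Me^{-\lambda/2}$. By (\ref{first}) and $1/\tau\le4\lambda$,
\[
W\le(1+8\lambda)S+24\lambda M\le(51+24\lambda)\,ae^\lambda\le ae^{(2+\lambda)^2}.
\]
Thus $\sqrt{\log(W/a)}/\lambda\le1+2/\lambda\le209$. In both cases the minimum in (\ref{theta}) is at most $1254$. $\hfill\Box$

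\section{Admissibility of the Gaussian Profile}
This section proves the converse: a width of $12\theta$ is sufficient. Differentiating $\varphi(t+u)=\varphi(t)\,\E e^{u(-t+i\xi)}$ at $u=0$ shows that, for every polynomial $f$,
\begin{equation}\label{herm}
f(D)\varphi(t)=\varphi(t)\,\E f(-t+i\xi).
\end{equation}
The following standard estimates will also be used:
\begin{equation}\label{mills}
\frac{\varphi(\lambda)}{1+\lambda}\le\Phi(-\lambda)\le\frac{\varphi(\lambda)}{\lambda}\quad(\lambda\ge0),\qquad
\E e^{u|\xi|}=2e^{u^2/2}\Phi(u)\le e^u\quad(0\le u\le\tfrac1{12}).
\end{equation}

\begin{proposition}\label{pr:gauss}
Consider a triple with $a,b>0$ and a positive $\tau\ge\tau_0$. If $L^2\ge\log(W/\min(a,b))$ and $\sigma\ge12\theta$, then
\[
h(t):=a+q(D)[\Phi(t/\sigma)]\ge\tfrac12\min(a,b)\qquad\text{for all }t\in\R .
\]
\end{proposition}
{\it Proof:} Choose the time unit so that $\sigma=1$. Then $\tau\le\theta\le1/12$. By reversal, it suffices to consider $t=-\lambda\le0$. By (\ref{split}) and (\ref{herm}),
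\[
h(t)=a(1-\Phi(t))+b\Phi(t)+\varphi(t)\,\E R(\lambda+i\xi).
\]
By (\ref{coef}), $|R(s)-R_0|\le\tau W(e^{\tau|s|}-1)$ and $|R(s)|\le\tau We^{\tau|s|}$. Put $\lambda_0=1/(4\tau)\ge3$ and $\lambda_1=2\sqrt{\log(W/a)}\le2L$.

\emph{Center: $0\le\lambda\le\lambda_0$.} Here $\tau(1+\lambda)\le1/3$. Since $e^{1/3}-1<0.4$,
\[
\E R(\lambda+i\xi)\ge R_0-0.4\,(\tau S+[R_0]_+)\ge-1.4\,\tau S .
\]
By (\ref{mills}), the last term of $h$ is at least $-S\Phi(t)/2$. As $\Phi(t)\le1/2$, one has $S\Phi\le a(1-\Phi)+b\Phi$. Hence $h\ge\frac12[a(1-\Phi)+b\Phi]\ge\frac12\min(a,b)$.

\emph{Tail: $\lambda\ge\max(\lambda_0,\lambda_1)$.} Since $\lambda\ge3$ and $|b-a|\le W$,
\[
|h(t)-a|\le W\varphi(\lambda)\left(\tfrac13+\tfrac1{12}e^{(1+\lambda)/12}\right)\le\tfrac12We^{-\lambda^2/4}\le\tfrac12a .
\]

\emph{Intermediate range: $\lambda_0\le\lambda\le\lambda_1$.} The positive points of $\mathcal G$ run from $\lambda_0$ to $L\lambda_0\ge3L$, with spacing $\lambda_0/L\le\lambda_1/L\le2$. Choose one of them, $\lambda'$, in $[\lambda-2,\lambda]$. Then $\sqrt{\log(W/a)}/\lambda'\ge1/2>\theta$, so (\ref{theta}) forces $\gamma(\lambda')\le1/12$. In particular $q(\lambda')\ne0$. Taylor expansion at $\lambda'$ gives
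\[
\left|\frac{\E q(\lambda+i\xi)}{q(\lambda')}-1\right|\le\E e^{(2+|\xi|)/12}-1\le e^{1/4}-1<1 .
\]
Therefore $\dot h(t)=\varphi(t)\E q(\lambda+i\xi)$ does not vanish on this range. The function $h$ is monotone there, and the two endpoints belong to the cases already treated. $\hfill\Box$

\begin{proposition}\label{pr:trunc}
Consider a triple with $a,b\in[\epsilon,1]$ and $\deg q\le n$, and a positive $\tau\ge\tau_0$ for which $W\le2$. Let $L=\lceil\sqrt{\log(2/\epsilon)}\rceil$. If $\sigma\ge12\theta$, then $a+q(D)[\Psi(t/\sigma)]\ge0$ for all $t$.
\end{proposition}
{\it Proof:} Take $\sigma=1$. By Proposition~\ref{pr:gauss} and reversal, it suffices to prove $|q(D)E|\le\epsilon/2$ for $t\le-2L$, where
\[
E(t)=\Phi(t)-\Psi(t)=\bigl(1-\chi(t+2L+\Lambda)\bigr)\Phi(t).
\]

Bernoulli's inequality gives $1/c_n\ge\int_{-1}^1(1-\frac13\cosh t)\,dt>1$. For $|t|\le\Lambda$ and complex $|\zeta|\le1/2$, the number $\cosh(t+\zeta)/(3n)$ is a convex combination of $0$, $e^\zeta$ and $e^{-\zeta}$. These three points lie in the disc $|1-w|\le1$. Cauchy's estimate, applied to the entire function $(1-\cosh s/(3n))^n$, then yields $|(1-\chi)^{(k)}|\le2^kk!$ on $\R$ for $0\le k\le n$.

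Integration along horizontal lines gives $|\Phi(u+iw)|\le e^{w^2/2}\Phi(u)$. For $t\le-2L$, Cauchy's estimate therefore yields $|\Phi^{(k)}(t)|\le2^kk!\,\beta$, where
\[
\beta=e^{1/8}\Phi(\tfrac12-2L)\le\frac{2}{3\sqrt{2\pi}}\,e^{-L^2}\le\frac\epsilon7 .
\]
Here (\ref{mills}) and $(2L-\frac12)^2/2\ge L^2+\frac18$ were used.

Leibniz's rule gives $|E^{(k)}|\le(k+1)2^kk!\,\beta$. By (\ref{coef}), the coefficient of $s^k$ in $q$ has modulus at most $2\tau^k/(k-1)!$ for $k\ge1$. Also $|q(0)|\le1$ and $2\tau\le1/6$. Hence
\[
|q(D)E|\le\beta\Bigl(1+2\sum_{k\ge1}k(k+1)6^{-k}\Bigr)=2.152\,\beta<\epsilon/2 . \tag*{$\Box$}
\]

This completes the proof of Theorem~\ref{th:gov}. The same propositions give a statement for arbitrary convex sets in which the formulas (\ref{tau}) and (\ref{theta}) no longer appear.

\begin{theorem}\label{th:univ}
Let (\ref{sys}) be subject to $(x,g)\in Z$, where $Z$ is a closed convex set that contains the equilibrium pairs of two distinct set-points $v,v^+$. Let $\sigma>C\,T^*(v,v^+)$.
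\begin{itemize}
\item[a)] The motion (\ref{flat}) with $y(t)=\Phi(t/\sigma)$ lies in $Z$ for all $t\in\R$.
\item[b)] Suppose that $Z$ is the intersection of any family of slabs $0\le h\le1$, for each of which $v$ and $v^+$ are $\epsilon$-admissible. Then the same holds for $y(t)=\Psi(t/\sigma)$.
\end{itemize}
\end{theorem}
{\it Proof:} a) Choose an admissible transfer of duration $T\le\sigma/C$. Let $(a,b,q)$ be the triple of a closed half-space containing $Z$. For every $\eta>0$, the triple $(a+\eta,b+\eta,q)$ is $T$-feasible by Proposition~\ref{pr:flat}. Apply Propositions~\ref{pr:low} and~\ref{pr:gauss} to it, with $\tau=26T$ and $L$ large enough, and let $\eta\to0$. The motion lies in every such half-space, and hence in $Z$.

b) Apply Theorem~\ref{th:gov} from rest to one slab at a time. Its proof shows that $12\Theta\le CT^*$, so one may take $\sigma_0=\sigma-12\Theta$. $\hfill\Box$

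\begin{remark}
Part a) has a form that involves no plant. Let $y$ be any $C^n$ transition of duration $T$, and let $\Phi_\sigma(t)=\Phi(t/\sigma)$ with $\sigma\ge CT$. The same proof shows that the curve $(\Phi_\sigma,\dot\Phi_\sigma,\dots,\Phi_\sigma^{(n)})$ lies in the convex hull of the curve $(y,\dot y,\dots,y^{(n)})$, for every $n$. The velocity bound $\dot y\le1/T$ shows that no constant below $1/\sqrt{2\pi}$ can replace $C$.
\end{remark}

No attempt was made to optimize $C$. A much smaller constant is available for two common types of constraint on an output that vanishes at both equilibria. The first is a symmetric bound, such as a limit on speed or on servo effort. The second is a sign condition, such as a ban on reversing.

\begin{proposition}
Let $R$ be a real polynomial, let $y$ be a transition of duration $T$ with $R(D)\dot y\in L^1$, and let $\sigma\ge3T/4$.
\begin{itemize}
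\item[a)] If $|R(D)\dot y|\le1$, then $|R(D)\dot\Phi_\sigma|\le1$.
\item[b)] If $R(D)\dot y\ge0$, then $R(D)\dot\Phi_\sigma\ge0$.
\end{itemize}
\end{proposition}
{\it Proof:} Take $T=1$, center the transition, and let $Y$ be the transform of $\dot y$. Put $\beta=\E e^{|\xi|/(2\sigma)}\le2e^{2/9}\Phi(2/3)<1.87$.

a) One has $|R(i\omega)Y(i\omega)|\le1$, so Lemma~\ref{lem}b gives $|R(i\omega)|\le e^{|\omega|/2}$. Fourier inversion gives $|R(D)\dot\Phi_\sigma|\le\beta/(\sigma\sqrt{2\pi})<1$.

b) Assume $R\ne0$. Then $H=RY$ is the transform of a nonzero nonnegative function. For real $\lambda$, this implies $H(\lambda)>0$ and $|H(\lambda+i\omega)|\le H(\lambda)$. Thus $Y$ has no real zero, and $Y(\lambda),R(\lambda)>0$. Lemma~\ref{lem}b, applied to $R(\lambda+s)$ and $Y(\lambda+s)/Y(\lambda)$, gives $|R(\lambda+i\omega)-R(\lambda)|\le R(\lambda)(e^{|\omega|/2}-1)$. Hence $\E R(\lambda+i\xi/\sigma)\ge(2-\beta)R(\lambda)>0$, and the rescaled identity (\ref{herm}) concludes the proof. $\hfill\Box$

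\section{Optimality of the Factor}
By Theorem~\ref{th:univ}b, the profile $\Psi$ is admissible whenever it is stretched to a duration above $4C(L+\Lambda)T^*$. No other profile improves the order of this factor, even if it is designed for the given plant.

\begin{theorem}\label{th:sharp}
Let (\ref{sys}) be controllable with $m=1$ and $n\ge2$. Let $\epsilon\le1/4$ and $v\ne v^+$. Let $\psi$ be a transition of duration $1$ with $\psi^{(n-1)}$ absolutely continuous, and let $\kappa>0$. Suppose that, for every slab $0\le h\le1$ for which $v$ and $v^+$ are $\epsilon$-admissible, the motion with $y(t)=\psi(t/T)$ is admissible for all $T>\kappa T^*$. Then
\[
\kappa\ge\max\left\{\frac{\log n}{86},\ \frac{\sqrt2}{\pi}\sqrt{\log\Bigl(1+\frac1{3\epsilon}\Bigr)}\right\}.
\]
\end{theorem}
{\it Proof:} The vectors $N_0,\dots,N_{n-1}$ form a basis and $\deg p=n$. By (\ref{qi}), every triple with $\deg q\le n$ therefore comes from some $h$. Convolution with a smooth probability density of small support preserves a constraint, so nonsmooth transitions may be used to bound $T^*$. All the slabs below have $T^*\le1$. Fix $T>\kappa$, so that $y(t)=\psi(t/T)$ satisfies all of them.

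\emph{Dependence on $n$.} For $1\le k\le n$, consider the slab $|y^{(k)}|\le(2k)^k$, which has $a=b=1/2$. It is satisfied by the distribution function of a sum of $k$ independent variables uniform on $[0,1/k]$. Thus $T^*\le1$ and $|\psi^{(k)}|\le(2kT)^k$.

Center $\psi$, let $Y$ be the transform of $\dot\psi$, and put $\rho=2eT$. Then $|\omega|^{k-1}|Y(i\omega)|\le(k\rho/e)^k$. It follows that $|Y(i\omega)|\le\rho$ for all $\omega$, and that
\[
|Y(i\omega)|\le k\rho e^{-k}\le\rho e^{-k/2}\qquad\text{for }k\rho\le|\omega|<(k+1)\rho .
\]
This band has mass at least $2/(5\pi k^2)$ for the measure that defines $\M_\rho$. By Lemma~\ref{lem}a,
\[
-\frac\rho2\le\log\rho-\frac1{5\pi}\sum_{k=1}^n\frac1k .
\]
Since $\log\rho\le\rho/2$, this gives $T\ge\log n/(10\pi e)\ge(\log n)/86$.

\emph{Dependence on $\epsilon$.} For real $\lambda$, take $a=\epsilon$, $b=1-\epsilon$ and
\[
q(s)=(1-2\epsilon)\frac{(s-\lambda)^2+\pi^2}{\lambda^2+\pi^2}.
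\]
Consider the transition whose derivative is proportional to $e^{\lambda t}\sin\pi t$ on $[0,1]$. For it, $\dot h$ consists of two positive point masses, so $h$ increases from $\epsilon$ to $1-\epsilon$. Thus $T^*\le1$.

Put $w(t)=\psi(t/T)+3\epsilon$. Since $\epsilon/(1-2\epsilon)\le2\epsilon$, admissibility gives
\[
\ddot w-2\lambda\dot w+(\lambda^2+\pi^2)w\ge\epsilon(\lambda^2+\pi^2).
\]
For almost every $t$ this holds for all rational $\lambda$, and hence for all real $\lambda$. Letting $\lambda\to\infty$ shows that $w\ge\epsilon$. Choosing $\lambda=\dot w/w$ shows that $D^2\log w\ge-\pi^2$. The derivative of $\log w$ vanishes at the end of the transition, so two integrations give
\[
\log\frac{1+3\epsilon}{3\epsilon}\le\frac{\pi^2T^2}{2}.
\]
Finally, let $T\downarrow\kappa$ in both estimates. $\hfill\Box$

\begin{remark}
The inequality $D^2\log w\ge-\pi^2$ explains the choice of profile. Down to the level $\epsilon$, a profile that serves all constraints cannot have tails thinner than Gaussian ones.
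\end{remark}

\section{Flat Nonlinear Systems}\label{sec:flat}
For general vector references, the restriction (\ref{line}) cannot be dropped from Theorem~\ref{th:gov}. Take $\dot x=-x+g$ in $\R^2$, with $|x_1|\le2$, $|x_2|\le1$ and $|\dot x_1-Kx_2|\le1$. A move from $(0,0)$ to $(1,0)$ takes time $1$ on the line, and time of order $1/K$ if $x_2$ is raised first.

There is, however, a class of systems for which leaving the line brings no such gain. Suppose that a possibly nonlinear plant has a flat output $z\in\R^m$. By this it is meant that every admissible $C^n$ curve that is constant outside a bounded interval is produced from rest by a known reference $g=\mathcal F(z,\dot z,\dots,z^{(n)})$. Suppose also that there are finitely many constraints
\begin{equation}\label{flatcon}
f_l(D)z\in\mathcal C_l,
\end{equation}
where the $f_l$ are real scalar polynomials of degree at most $n$ and the $\mathcal C_l\subset\R^m$ are bounded polytopes. Write them as two-sided constraints $h_i=d_i+c_i^Tf_{l(i)}(D)z\ge0$.

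\begin{proposition}
Let $z_0$ and $z_1$ be $\epsilon$-admissible rest positions, and let $\delta=z_1-z_0$. Compute $\Theta$ as in step 4 of the governor, from the values of $h_i$ at rest and the polynomials $q_i=(c_i^T\delta)f_{l(i)}$. Then $z(t)=z_0+\delta\,\Psi(t/\sigma)$ satisfies (\ref{flatcon}) for every $\sigma>12\Theta$. Moreover, $12\Theta\le CT$ whenever a curve with absolutely continuous $z^{(n-1)}$ performs the rest-to-rest transfer in time $T$ within (\ref{flatcon}), along any path.
\end{proposition}
{\it Proof:} Admissibility follows as in Theorem~\ref{th:gov}b. Let $z$ be a competing curve. If $c_i^T\delta\ne0$, then $y_i=c_i^T(z-z_0)/(c_i^T\delta)$ is a transition showing that the $i$-th triple is $T$-feasible. If $c_i^T\delta=0$, then $q_i=0$ and feasibility is trivial. Proposition~\ref{pr:low} concerns one triple at a time, so it applies even though the transitions $y_i$ differ. $\hfill\Box$

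\begin{remark}
This covers the PD-controlled manipulators of \cite{GN} under polytopic bounds on joint positions, on joint velocities and on joint accelerations. Here $z$ is the joint vector and
\[
g=z+K_P^{-1}\bigl(M(z)\ddot z+C(z,\dot z)\dot z+K_D\dot z\bigr),
\]
with $M$ and $C$ denoting the inertia and Coriolis matrices. Exact torque bounds with a configuration-dependent inertia do not have the form (\ref{flatcon}) and are not covered.
\end{remark}

\section{Example: Double Integrator}\label{sec:ex}
Consider the linear example of \cite{GN},
\[
\ddot x_1=u=k_p(g-x_1)-k_d\dot x_1,\qquad |x_1|\le x_{\max},\quad|u|\le u_{\max},
\]
and the move from $-x_{\max}/2$ to $x_{\max}/2$. Here $\epsilon=1/4$, $\delta=x_{\max}$ and $T^*=2\sqrt{\delta/u_{\max}}$.

Suppose that a governor keeps the system, at all times, in a state from which freezing $g$ is safe. This holds for the E-RG with any Lyapunov function and any gain. The free response of $u$ from $x-x_g$ is then bounded by $u_{\max}$. The error $x-x_g$ is observable from $u$, since a decaying motion with zero acceleration is zero. Hence $|\dot x_1|\le\bar v$ for some $\bar v$ that does not depend on $x_{\max}$. Covering half of the distance takes at least $\delta/(2\bar v)$, and the ratio to $T^*$ is unbounded as $\delta\to\infty$.

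For the governor (\ref{law}), the position constraints have constant $q$ and the input constraints have $q(s)=\pm\delta s^2/(2u_{\max})$. The formulas give
\[
\tau=\sqrt{\delta/(2u_{\max})},\qquad \Theta=4\sqrt{\log2}\;\tau\approx1.18\,T^* .
\]
Neglecting $\sigma_0$, the ratio $t_1/T^*$ is the same for all $k_p$, $k_d$, $x_{\max}$ and $u_{\max}$. Its value is about $250$, so the guaranteed tuning is very conservative. By comparison, the smallest admissible Gaussian width is $\sqrt{\varphi(1)\delta/u_{\max}}\approx0.25\,T^*$.

\section{Conclusions and Future Works}
For set-point changes of single-input linear systems, one Gaussian profile meets all convex constraints on the time scale of the optimal transfer. Its width can be computed by a formula when the constraints are polyhedral. Starting and ending exactly at rest costs a factor of order $\log n+\sqrt{\log(1/\epsilon)}$, and no fixed profile that tolerates slowing down does better.

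The best constant in Theorem~\ref{th:univ}a remains open. It is at least $1/\sqrt{2\pi}$, and a proof of a value near this one would make the guarantee useful for tuning. Two further questions are how to interrupt a move nearly optimally when the desired reference changes, and what closed-form laws can achieve with several inputs and general constraints.

\begin{thebibliography}{99}
\bibitem{survey} E. Garone, S. Di Cairano, and I. Kolmanovsky, ``Reference and command governors for systems with constraints: A survey on theory and applications,'' \emph{Automatica}, vol. 75, pp. 306--328, 2017.
\bibitem{GKT} E. G. Gilbert, I. Kolmanovsky, and K. T. Tan, ``Discrete-time reference governors and the nonlinear control of systems with state and control constraints,'' \emph{Int. J. Robust Nonlinear Control}, vol. 5, pp. 487--504, 1995.
\bibitem{GK} E. G. Gilbert and I. Kolmanovsky, ``Nonlinear tracking control in the presence of state and control constraints: A generalized reference governor,'' \emph{Automatica}, vol. 38, pp. 2063--2073, 2002.
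\bibitem{GN} E. Garone and M. Nicotra, ``Explicit reference governor for continuous time nonlinear systems subject to convex constraints,'' arXiv:1406.1738, 2014. See also \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 1379--1384, 2016.
\bibitem{GNN} E. Garone, M. Nicotra, and L. Ntogramatzidis, ``Explicit reference governor for linear systems,'' \emph{Int. J. Control}, vol. 91, pp. 1415--1430, 2018.
\bibitem{NG} M. M. Nicotra and E. Garone, ``The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems,'' \emph{IEEE Control Syst. Mag.}, vol. 38, no. 4, pp. 89--107, 2018.
\bibitem{NGN} S. Nakano, E. Garone, and G. Notomista, ``Optimization-free constrained control with guaranteed recursive feasibility: A CBF-based reference governor approach,'' arXiv:2604.04001, 2026.
\bibitem{FLMR} M. Fliess, J. L\'evine, P. Martin, and P. Rouchon, ``Flatness and defect of non-linear systems: Introductory theory and examples,'' \emph{Int. J. Control}, vol. 61, pp. 1327--1361, 1995.
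\bibitem{PV} A. Piazzi and A. Visioli, ``Optimal noncausal set-point regulation of scalar systems,'' \emph{Automatica}, vol. 37, pp. 121--127, 2001.
\bibitem{BP} E. Bayo and B. Paden, ``On trajectory generation for flexible robots,'' \emph{J. Robotic Systems}, vol. 4, pp. 229--235, 1987.
\bibitem{DRAG} F. Motzoi, J. M. Gambetta, P. Rebentrost, and F. K. Wilhelm, ``Simple pulses for elimination of leakage in weakly nonlinear qubits,'' \emph{Phys. Rev. Lett.}, vol. 103, 110501, 2009.
\bibitem{CP} L. Consolini and A. Piazzi, ``Generalized bang-bang control for feedforward constrained regulation,'' \emph{Automatica}, vol. 45, pp. 2234--2243, 2009.
\bibitem{BK} L. Berscheid and T. Kr\"oger, ``Jerk-limited real-time trajectory generation with arbitrary target states,'' arXiv:2105.04830, 2021.
\bibitem{Kep} M. Keppler, ``Time-optimal control of one-mode flexible structures: Analytical solution and the cost of flexibility,'' arXiv:2608.11360, 2026.
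\bibitem{Mahler} K. Mahler, ``An application of Jensen's formula to polynomials,'' \emph{Mathematika}, vol. 7, pp. 98--100, 1960.
\bibitem{Boyd} D. W. Boyd, ``Two sharp inequalities for the norm of a factor of a polynomial,'' \emph{Mathematika}, vol. 39, pp. 341--349, 1992.
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\end{thebibliography}
\end{document}
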